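# The Exact Approximation Ratio of Delay Minimization in Cache-enabled Multi-Cell Cooperative Networks with Spare Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a cache-enabled multi-cell cooperative network, each base station (BS) serves requests in first-in-first-out (FIFO) order from its own cache, from another BS or from the core network. The last two routes are $k_2$ and $k_3$ times slower than the first. The hardness of minimizing the average delay has been traced to the packing of indivisible contents. In this paper, we ask how much of it remains when every BS has a little spare storage. For fixed $1<k_2<k_3$ and arbitrary request rates, popularities and cache sizes, the answer is the approximation ratio $(1+\gamma)^2/(4\gamma)$, where $\gamma=\sqrt{k_2k_3+k_2-k_3}/k_2$. A polynomial-time algorithm comes arbitrarily close to this ratio using room for five extra contents of the largest size per BS. Unless P = NP, no smaller constant is achievable, even with room for $F^{1-\varepsilon}$ extra contents per BS, where $F$ is the catalog size. When transmission time is proportional to content size, the same statements hold with $\gamma=k_3$. For $k_2=4$ and $k_3=20$, the two ratios are $9/8$ and $441/80$. The hard instances contain nearly saturated cells.

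## I. Introduction

Caching at base stations shortens content delivery, and cooperation lets each BS benefit from the caches of the others. Since requests queue for service, a placement affects both the transmission time of a request and the waiting time of those behind it.

Sun, Chen and Liu [1] capture this effect with one FIFO queue per BS and three delivery routes. They show that minimizing the average delay contains the knapsack problem, and they propose greedy placements based on submodularity. However, knapsack hardness disappears once a cache may overflow by one content. It is therefore natural to ask whether a little spare storage makes the optimal delay attainable, and if not, how close one can get.

Several works give guarantees for related problems. Without queues, the authors in [2] solve hierarchical placement of equal-size contents exactly. Constant-factor approximations are known for metric access costs [3], [4], and [3] handles unequal sizes with one spare content per cache. With queues, the authors in [5] obtain a factor $1-1/e$ for costs that are convex in the link loads. Like the greedy factor $1/2$ invoked in [1], this concerns the delay *saved* relative to a stable reference placement. It gives no constant bound on the ratio of the achieved delay to the optimum. The work in [6] gives exact mixed-integer conic formulations and NP-hardness for a network design problem with queues shared by hits and misses. More generally, minimizing a sum of linear ratios is NP-hard [7], and has approximation schemes when the number of ratios is fixed [8]. To our knowledge, the approximation ratio of the delay in [1] has not been determined.

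Therefore, in this paper, we determine this ratio in the presence of spare storage, assuming P ≠ NP. We treat the service model of [1] and a model in which transmission time is proportional to size. Theorem 1 gives an algorithm that uses five spare contents per BS. Theorem 2 shows that, for three distinct route speeds, its worst-case ratio is optimal even with far more spare storage. The remaining loss comes from the second moment of the service time, which makes the FIFO delay nonconvex.

We use three earlier ideas. Our linear bounds adapt the convexification of a ratio with bounded numerator [9], [10]. Our rounding counts fractional coordinates at a vertex, as in [11]. Our reduction writes a two-prover game as linear constraints and tests labels through linear functions on a cube, in the spirit of [12], [13].

## II. System Model

### A. Network Architecture

There are $K$ cooperating BSs, each connected to the core network. BS $k$ has storage capacity $C_k\ge0$. A placement is a binary matrix $x$, where $x_{k,f}=1$ if BS $k$ stores content $f$. We write $z_f=\max_k x_{k,f}$.

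### B. Content Characteristics

There are $F$ contents with sizes $S_f>0$, the largest being $S_{\max}$. A request at BS $k$ asks for content $f$ with probability $P_{k,f}$. Sizes and popularities are arbitrary inputs, so the exponential and Zipf laws of [1] are not imposed. All input numbers are rational.

### C. Traffic Characteristics

Independent requests reach BS $k$ as a Poisson process of rate $\lambda_k>0$ and are served in FIFO order. A request takes Route 1 if its content is stored locally, Route 2 if it is stored only at other BSs, and Route 3 otherwise. We write $a=k_2$ and $b=k_3$ for the slowdowns of Routes 2 and 3. They are fixed rationals with $1\le a\le b$. We consider two service models.

- **Model R (route-dependent, as in [1]).** Service times on the three routes are exponential with means $1$, $a$ and $b$.
- **Model S (size-dependent).** Service times of content $f$ on the three routes are $S_f$, $aS_f$ and $bS_f$.

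Let $s_f$ be the mean, and $\sigma_f$ half the second moment, of the Route 1 service time. Thus $s_f=\sigma_f=1$ in Model R, while $s_f=S_f$ and $\sigma_f=S_f^2/2$ in Model S.

## III. Delay Analysis and Problem Formulation

### A. Average Delay in a Single Cell

The mean and half the second moment of the service time at BS $k$ are

$$m_k=\sum_f P_{k,f}s_f\big[b-(b-a)z_f-(a-1)x_{k,f}\big],\tag{1}$$

$$M_k=\sum_f P_{k,f}\sigma_f\big[b^2-(b^2-a^2)z_f-(a^2-1)x_{k,f}\big].\tag{2}$$

We call $y_k=1/\lambda_k-m_k$ the *slack* of cell $k$. The cell is stable if $y_k>0$. The Pollaczek–Khinchine formula [14] then gives its average delay as

$$T_k=m_k+\frac{M_k}{y_k}.\tag{3}$$

Otherwise we set $T_k=\infty$. In Model R, (3) is Proposition 1 of [1]. Note that $T_k$ is nondecreasing in $m_k$ and $M_k$.

### B. Optimization Problem

With $\lambda=\sum_k\lambda_k$, the average delay of the network is $T=\frac1\lambda\sum_k\lambda_kT_k$. Let

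$$T^*=\min\Big\{T:\ \sum_fS_fx_{k,f}\le C_k\ \ \forall k,\quad x\in\{0,1\}^{K\times F}\Big\}.\tag{4}$$

**Proposition 1.** *If $a<b$, deciding whether $T^*<\infty$ is NP-hard in both models.*

*Proof.* Take a hitting set instance with budget $B$, and create one unit-size content per element. One BS has capacity $B$ and rate $1/(2b)$, so it is always stable. For each set $A$, add a BS with capacity zero, uniform popularity on $A$ and $1/\lambda_k=b-(b-a)/(2|A|)$. By (1), this BS is stable exactly when some content of $A$ is cached. ∎

Hence, unless P = NP, no finite ratio is achievable with exact capacities. We say that a placement uses *$d$ spare contents* if

$$\sum_fS_fx_{k,f}\le C_k+dS_{\max}\qquad\forall k.$$

We always compare its delay with the optimum $T^*$ for the original capacities. Define

$$\psi(\gamma)=\frac{(1+\gamma)^2}{4\gamma},\qquad \gamma_*=\begin{cases}\sqrt{ab+a-b}\,/\,a&\text{in Model R},\\ b&\text{in Model S},\end{cases}\qquad \alpha=\psi(\gamma_*).\tag{5}$$

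In Model R, $\gamma_*^2=1+(a-1)(b-a)/a^2\ge1$.

## IV. Approximation Algorithm

In this section, we approximate a fractional version of (4) by a linear program and round its solution. A *fractional placement* is a pair $(x,z)$ with entries in $[0,1]$ that satisfies the storage constraints of (4) and

$$x_{k,f}\le z_f\le\sum_jx_{j,f}\qquad\forall k,f.$$

We define its moments and delay by (1)–(3).

### A. A Special Case

Suppose $a=1$ or $a=b$ in Model R. Then $M_k=(b+1)m_k-b$, so

$$\frac{M_k}{y_k}=\frac{(b+1)/\lambda_k-b}{y_k}-(b+1).$$

Stability implies $1/\lambda_k>1$, so this expression is convex on $y_k>0$. The fractional problem is then a convex program, in agreement with $\alpha=1$.

Three distinct routes destroy convexity. Take $a=4$, $b=20$ and $1/\lambda_k=4+\delta$ with $\delta$ small.

- A cell that uses only Route 2 has $M_k=16$ and $y_k=\delta$, so $T_k\approx16/\delta$.
- A cell that mixes Routes 1 and 3 with $m_k=4-\delta$ has $M_k\approx64$ and $y_k=2\delta$, so $T_k\approx32/\delta$.

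Averaging these route distributions with weights $2/3$ and $1/3$ gives $T_k\approx24/\delta$. Averaging the two delays gives only about $64/(3\delta)$. The ratio tends to $9/8$ as $\delta\to0$.

### B. The General Case

We first show that the mean service time determines $M_k$ within a factor $\gamma_*^2$. Define the positive nondecreasing function

$$G_k(m)=\begin{cases}\max\{1,\ (a+1)m-a,\ (a+b)m-ab\}&\text{in Model R},\\ \sum_fP_{k,f}\sigma_f&\text{in Model S}.\end{cases}$$

**Lemma 1.** *Every fractional placement satisfies $G_k(m_k)\le M_k\le\gamma_*^2G_k(m_k)$.*

*Proof.* The bracket in (2) is the average of $1,a^2,b^2$ with weights $x_{k,f}$, $z_f-x_{k,f}$ and $1-z_f$. It lies in $[1,b^2]$, which settles Model S.

In Model R, $m_k$ and $M_k$ are the first two moments of a random variable $\xi\in\{1,a,b\}$. We have $\xi^2\ge1$ and

$$(\xi-1)(\xi-a)\ge0,\qquad(\xi-a)(\xi-b)\ge0,\qquad(\xi-1)(\xi-b)\le0.$$

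Taking expectations gives

$$G_k(m_k)\le M_k\le(b+1)m_k-b.\tag{6}$$

The function $G_k$ is affine on $[1,a]$ and on $[a,b]$, with values $1,a^2,b^2$ at $1,a,b$. The inequality $(b+1)m-b\le\gamma_*^2G_k(m)$ holds at these three points, and hence on $[1,b]$. ∎

Fix $\gamma\ge\gamma_*$, and put $\psi=\psi(\gamma)\ge 1$ and $\beta=\big(2\gamma/(1+\gamma)\big)^2$. For each $r>0$, define the affine function of $(x,z)$

$$L_{k,r}=\frac1r\left[\frac{M_k}{\psi}+\beta\,G_k\!\left(\frac1{\lambda_k}-r\right)\left(1-\frac{y_k}r\right)\right].$$

**Lemma 2.** *For every fractional placement with $y_k>0$, we have $L_{k,r}\le M_k/y_k$. If also $y_k\le r$, then $L_{k,r}\ge M_k/(\psi r)$.*

*Proof.* The second claim is immediate. Put $u=y_k/r$ and $g=G_k(1/\lambda_k-r)$. The first claim is equivalent to

$$M_k\left(\frac1u-\frac1\psi\right)\ge\beta g(1-u).\tag{7}$$

For $c\in\{1,\gamma\}$, substitution shows that $2c\sqrt\beta=\beta+c^2/\psi$. Since $c^2/u+\beta u\ge2c\sqrt\beta$, we get

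$$c^2\left(\frac1u-\frac1\psi\right)\ge\beta(1-u).\tag{8}$$

There are three cases.

1. If $u\le1$, then $m_k\ge1/\lambda_k-r$, so $M_k\ge g$ by Lemma 1. As $1/u-1/\psi\ge0$, (8) with $c=1$ gives (7).
2. If $1\le u\le\psi$, the left side of (7) is nonnegative and the right side is nonpositive.
3. If $u\ge\psi$, then $m_k\le1/\lambda_k-r$, so $M_k\le\gamma^2g$. As $1/u-1/\psi\le0$, (8) with $c=\gamma$ gives (7). ∎

**Lemma 3.** *Any rational fractional placement can be converted in polynomial time into a binary placement with five spare contents, without increasing any $m_k$ or $M_k$.*

*Proof.* Consider the polytope of pairs $(x,z)$ with entries in $[0,1]$, subject to $z_f\le\sum_kx_{k,f}$ for all $f$ and to three constraints per BS. These are its storage constraint and the requirements that (1) and (2) not exceed their given values. The polytope is nonempty. Compute a vertex $(x,z)$.

Let $n_f$ count the fractional numbers among $x_{1,f},\dots,x_{K,f},z_f$. At a vertex, the number of fractional coordinates is at most the number of tight constraints involving them. A tight constraint $z_f=\sum_kx_{k,f}$ cannot involve exactly one fractional coordinate. Therefore

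$$\sum_fn_f\le3K+|\{f:n_f\ge2\}|,$$

and at most $3K$ contents have $n_f\ge1$.

Keep every copy with $x_{k,f}=1$. At BS $k$, let the fractional coordinates $x_{k,f}$ vary in $[0,1]$, and minimize their storage without decreasing either of

$$\sum_fP_{k,f}s_fx_{k,f},\qquad\sum_fP_{k,f}\sigma_fx_{k,f}.\tag{9}$$

An optimal vertex of this program has at most two fractional coordinates. Round them up, using two spare contents. Finally, store one copy of every content with $n_f\ge1$, assigning at most three to each BS.

Every content with $z_f>0$ is now cached somewhere, and neither sum in (9) has decreased. The claim follows from (1) and (2). ∎

Given $\varepsilon>0$, choose rationals $\gamma\ge\gamma_*$ and $\nu>0$ with $(1+\nu)\psi(\gamma)\le\alpha+\varepsilon$.

**Algorithm 1: Linear Programming Placement**

1. Let $1/y_{\min}$ be a common denominator of all coefficients, including constant terms, of the affine functions $y_1,\dots,y_K$.
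2. Let $\mathcal R$ consist of the numbers $y_{\min}(1+\nu)^j$, $j=0,1,\dots$, up to the first one that is at least $\max_k1/\lambda_k$.
3. Minimize $\sum_k\lambda_k(m_k+w_k)$ over fractional placements and real numbers $w_k$, subject to $y_k\ge y_{\min}$ and $w_k\ge L_{k,r}$ for all $k$ and all $r\in\mathcal R$.
4. Round the solution by Lemma 3.

**Theorem 1.** *Fix $1\le a\le b$ and $\varepsilon>0$. In either model, if $T^*<\infty$, Algorithm 1 returns in polynomial time a placement with five spare contents and $T\le(\alpha+\varepsilon)T^*$.*

*Proof.* The product of the denominators in Step 1 has polynomial bit length. Hence $\mathcal R$ and the linear program have polynomial size.

An optimal placement of (4) has $y_k\ge y_{\min}$, because each slack is a positive integer multiple of $y_{\min}$. By Lemma 2, this placement is feasible in Step 3 with $w_k=M_k/y_k$. The value of the linear program is thus at most $\lambda T^*$.

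For the computed solution and each $k$, choose $r\in\mathcal R$ with $y_k\le r\le(1+\nu)y_k$. Lemma 2 gives $M_k/y_k\le(1+\nu)\psi w_k$. The fractional delay is therefore at most $(1+\nu)\psi T^*$, and rounding does not increase it. ∎

## V. Hardness of Approximation

In this section, we show that the loss in Lemma 2 is unavoidable for every efficient algorithm.

**Theorem 2.** *Fix $1<a<b$ and $\varepsilon\in(0,1)$, and consider either model. Unless P = NP, no polynomial-time algorithm returns, on every instance with $T^*<\infty$, a placement with $F^{1-\varepsilon}$ spare contents and $T\le(\alpha-\varepsilon)T^*$. This holds with equal content sizes in Model R and with two distinct sizes in Model S.*

The reduction creates many cells with two extreme states, like those in Section IV-A. A satisfying assignment lets all of them take extreme states. Without one, stability of the other cells forces an intermediate state.

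### A. A Covering Problem

We use the hardness of Label Cover [15]–[17] in the following form. An instance is a bipartite graph on $U\cup V$, with all vertices of $V$ of equal positive degree, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\kappa\in(0,1)$, there are fixed finite sets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\kappa$ can.

A *covering instance* consists of:

- a finite set $\mathcal E$;
- a family $\mathcal A$ of nonempty subsets, $B$ of which, called *blocks*, partition $\mathcal E$;
- a set $\mathcal T\subset\mathcal E$ of $n$ *test elements*, with $1\le n<B$.

We write $z(A)=\sum_{e\in A}z_e$ and $t^+=\max(t,0)$.

**Lemma 4.** *Fix rationals $q,\kappa\in(0,1)$. For covering instances with $qn$ an integer, it is NP-hard to distinguish the following cases.*

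- ***Yes:*** *some $Z\subseteq\mathcal E$ of size $B$ meets every $A\in\mathcal A$ and omits exactly $qn$ test elements.*
- ***No:*** *every $z\ge0$ with $z(A)\ge1$ for all $A\in\mathcal A$ and $z(\mathcal E)\le B+\kappa$ satisfies*

$$\frac1n\sum_{e\in\mathcal T}(z_e-1+q)^+\le4\sqrt\kappa.$$

*Proof.* Take a Label Cover instance with parameter $\kappa$, and let $Q$ be the denominator of $q$. For $\omega\in\{1,\dots,Q\}^{\Sigma_V}$, put $J(\omega)=\{j:\omega_j\le qQ\}$.

Create a block $\{(u,i):i\in\Sigma_U\}$ for each $u\in U$, and a block $\{(v,j):j\in\Sigma_V\}$ for each $v\in V$. For each pair $(v,\omega)$, create a block $\{e_{v,\omega},\bar e_{v,\omega}\}$ and declare $e_{v,\omega}$ a test element. Add to $\mathcal A$ the sets

$$\{(u,i):\pi_{uv}(i)=j\}\cup\{(v,j'):j'\ne j\}\quad\text{for all edges }uv\text{ and }j\in\Sigma_V,\tag{10}$$

$$\{\bar e_{v,\omega}\}\cup\{(v,j):j\notin J(\omega)\}\quad\text{for all }(v,\omega).\tag{11}$$

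Given a labeling that satisfies all edges, put its vertex–label pairs in $Z$. Add $\bar e_{v,\omega}$ if the label of $v$ lies in $J(\omega)$, and add $e_{v,\omega}$ otherwise. This gives the Yes case.

Now suppose that at most a fraction $\kappa$ of the edges can be satisfied, and let $z$ be as in the No case. Each block has mass in $[1,1+\kappa]$. Hence (10) gives

$$\sum_{i:\pi_{uv}(i)=j}z_{u,i}\ge z_{v,j}-\kappa.$$

Label the vertices independently, with probabilities proportional to $z$. Edge $uv$ is then satisfied with probability at least $\frac14\big(\sum_jz_{v,j}^2-2\kappa\big)$. By regularity, the average of $\sum_jz_{v,j}^2$ over $v$ is at most $6\kappa$.

Put $X=\sum_{j\in J(\omega)}z_{v,j}$. By (11), $z_{\bar e_{v,\omega}}\ge X-\kappa$, so $z_{e_{v,\omega}}\le1+2\kappa-X$. For fixed $v$ and uniform $\omega$, the variable $X$ has mean at least $q$ and variance $q(1-q)\sum_jz_{v,j}^2$. Therefore

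$$(z_{e_{v,\omega}}-1+q)^+\le2\kappa+|X-\mathbb E_\omega X|.$$

By the Cauchy–Schwarz inequality, the right side averages to at most $2\kappa+\frac12\sqrt{6\kappa}\le4\sqrt\kappa$. ∎

### B. Network Construction

*Constants.* In Model S, let $\gamma=b$. In Model R, choose a rational $\gamma\in(1,\gamma_*)$ and then a rational $\delta\in(0,1]$ so small that

$$(b-a)\big[a-1-(\gamma-1)\delta\big]\ge(\gamma^2-1)a^2.\tag{12}$$

This is possible because $(b-a)(a-1)=(\gamma_*^2-1)a^2$. In both models, let $q=1/(1+\gamma)$ and let $1/\kappa$ be a large integer. Given an instance from Lemma 4, put

$$\eta=\frac{\kappa^2}{16B},\qquad\Phi=1+|\mathcal A|\left(1+\frac{b^2|\mathcal E|}{(b-a)\eta}\right),\qquad W=\left\lceil\frac{2(a+1)\Phi}\kappa\right\rceil.$$

Further parameters are listed in Table I. We set $H=4N/\kappa$, and $D$ is a multiple of $W$ fixed below.

**Table I. Parameters of the construction**

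| Parameter | Model R | Model S |
|---|---|---|
| Content size $s$ | $1$ | $W$ |
| Number $N$ of test cells | $nW$ | $n$ |
| Probability $\theta$ | $\frac{a-1-(\gamma-1)\delta}{b-1}$ | $\frac{a-1}{a-1+2W(b-1)}$ |
| Slack scale $\delta$ | as in (12) | $\theta W$ |
| Delay scale $\Lambda$ | $a^2/\delta$ | $W/2$ |
| Interarrival time $1/\lambda_0$ | $a+\delta$ | $(1-\theta)a+2\delta$ |
| Capacity of a test cell | $D$ | $D+HD$ |

*Contents.* A common group $\mathcal F_0$ has $D$ contents of size 1. Each $e\in\mathcal E$ has its own group $\mathcal F_e$ of $HD/s$ contents of size $s$.

*Cells.* There are three kinds.

1. Each $e\in\mathcal T$ has $N/n$ *test cells* of rate $\lambda_0$. A request is uniform on $\mathcal F_e$ with probability $\theta$, and uniform on $\mathcal F_0$ otherwise.
2. Each $A\in\mathcal A$ has one *guard* with capacity zero and uniform popularity on $\bigcup_{e\in A}\mathcal F_e$. Its rate satisfies $1/\lambda_k=s\,[b-(b-a)(1-\eta)/|A|]$.
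3. One *depot* requests $\mathcal F_0$ uniformly at rate $1/(2b)$. Its capacity brings the total capacity of the network to $(BH+qN)D$. This capacity is nonnegative since $B>n$ and $H\ge N$.

The spare volume at each BS is $\Delta=sF^{1-\varepsilon}$. We choose $D$ so that

$$K\Delta\max\left\{1,\frac{a-1}{b-a}\right\}\le\eta D.\tag{13}$$

The quantities $F/D$, $K$, $W$ and $1/\eta$ are polynomially bounded and do not depend on $D$. Hence a polynomially large $D$ suffices, and the construction takes polynomial time.

In Model S, $\frac{a-1}{a+2b-3}\le\delta\le\frac12$. Thus both models have $\lambda_0\ge1/(a+1)$ and $N\Lambda\ge W/2$, which gives

$$\Phi\le\kappa\lambda_0N\Lambda.\tag{14}$$

### C. Delay of a Test Cell

Consider a test cell $k$ of element $e$ under any binary placement. Let $h_k$ be the fraction of $\mathcal F_0$ stored at this cell, and let $t_k$ be the fraction of $\mathcal F_e$ stored nowhere. In Model R, let $\ell_k$ be the fraction of $\mathcal F_e$ stored at this cell. In Model S, put $\ell_k=0$. Write $Y_k=y_k/\delta$.

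**Lemma 5.** *There are nonnegative constants $c_0,\dots,c_3$ with $c_1-c_2=\gamma-1$ for which the following statements hold. The constant $c_0$ depends only on $a,b$. The others depend only on $a,b,\gamma$ and, in Model R, on $\delta$.*

*(i) If the cell is stable, then*

$$Y_k\le1+c_1h_k-c_2t_k+c_3\ell_k,\qquad T_k\ge\Lambda\,\frac{1+(\gamma^2-1)t_k}{Y_k}-c_0.$$

*(ii) Suppose all of $\mathcal F_0\cup\mathcal F_e$ is cached in the network and, in Model S, the cell itself stores $\mathcal F_e$. Then $T_k\le\Lambda+c_0$.*

*(iii) If $h_k=1$, then $T_k\le\Lambda\gamma_*^2/\gamma+c_0$.*

*Proof. Model R.* A content of $\mathcal F_0$ that is not local has mean service time at least $a$. Hence

$$y_k\le\delta+(1-\theta)(a-1)h_k-\theta(b-a)t_k+\theta(a-1)\ell_k.$$

Dividing by $\delta$ defines $c_1,c_2,c_3$, and $c_1-c_2=[a-1-\theta(b-1)]/\delta=\gamma-1$.

Route 3 has probability at least $\theta t_k$. With $\xi$ as in Lemma 1, the expectation of $(\xi-1)(\xi-a)$ therefore gives

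$$M_k\ge(a+1)m_k-a+(b-1)(b-a)\theta t_k.$$

Using $m_k\ge a-y_k$ and (12), we obtain

$$M_k\ge a^2\big[1+(\gamma^2-1)t_k\big]-(a+1)y_k.$$

This proves (i) with $c_0=a+1$.

In (ii), we have $m_k\le a$, $M_k\le a^2$ and $y_k\ge\delta$. In (iii), we have $m_k\le1+(b-1)\theta=a-(\gamma-1)\delta$. Thus $y_k\ge\gamma\delta$, and (6) gives $M_k\le\gamma_*^2a^2$. Both claims follow from (3).

*Model S.* The choice of $\theta$ gives $(1-\theta)(a-1)=2(b-1)\delta$. Treating every cached content of $\mathcal F_e$ as local, we get

$$m_k\ge(1-\theta)\big[a-(a-1)h_k\big]+\delta\big[1+(b-1)t_k\big],$$

$$M_k\ge\delta\Lambda\big[1+(b^2-1)t_k\big].$$

This proves (i) with $c_1=2(b-1)$, $c_2=b-1$ and $c_3=0$.

In (ii), $y_k\ge\delta$ and $M_k\le a^2/2+\delta\Lambda$. In (iii), $y_k\ge b\delta$ and $M_k\le1/2+b^2\delta\Lambda$. In both cases $m_k<1/\lambda_0\le a+1$. Since $\delta$ is bounded below in terms of $a$ and $b$, both claims hold with a suitable $c_0$. ∎

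### D. Proof of Theorem 2

*Yes case.* Let $Z$ be as in Lemma 4. The $qN$ test cells with $e\notin Z$ store $\mathcal F_0$. In Model S, each test cell with $e\in Z$ stores $\mathcal F_e$. Put one copy of every remaining content of $\bigcup_{e\in Z}\mathcal F_e$ in the free space. These contents fit, because the total volume is exactly $(BH+qN)D$ and the free space at each BS is a multiple of $s$.

A guard of $A$ now has $y_k\ge s(b-a)\eta/|A|$, $M_k\le b^2s^2$ and $\lambda_k\le1/s$. Hence

$$\lambda_kT_k\le1+\frac{b^2|A|}{(b-a)\eta}.$$

The depot has $\lambda_kT_k\le1$. The guards and the depot thus contribute at most $\Phi$ to $\lambda T$. By (14) and Lemma 5(ii)–(iii),

$$\frac{\lambda T^*}{\lambda_0N\Lambda}\le1-q+\frac{q\gamma_*^2}\gamma+\frac{c_0}\Lambda+\kappa.\tag{15}$$

*No case.* Take any stable placement with $F^{1-\varepsilon}$ spare contents. Let $z_e$ be the fraction of $\mathcal F_e$ cached somewhere. A guard of $A$ stores at most a fraction $\Delta/(|A|HD)$ of the contents it requests. Its stability, (1) and (13) give

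$$z(A)>1-\eta-\frac{a-1}{b-a}\cdot\frac\Delta{HD}\ge1-2\eta.\tag{16}$$

Summing over the blocks gives $z(\mathcal E)\ge(1-2\eta)B$.

Let $\langle\cdot\rangle$ denote the average over test cells. Counting the stored volume and using (13), we get

$$Hz(\mathcal E)+N\langle h_k\rangle\le BH+qN+\eta.$$

Consequently,

$$\langle h_k\rangle\le q+\frac{\eta+2\eta BH}N\le q+\kappa,\qquad z(\mathcal E)\le B+\frac{2N}H=B+\frac\kappa2.\tag{17}$$

We also have $(1-2\eta)(B+\kappa)\ge B+\kappa-\kappa^2/4\ge B+\kappa/2$. By (16) and (17), Lemma 4 applies to the vector $z/(1-2\eta)$, which dominates $z$. A test cell of $e$ has $t_k=1-z_e$, so

$$\langle(q-t_k)^+\rangle\le4\sqrt\kappa.\tag{18}$$

Moreover, $\ell_k\le(D+\Delta)/(HD)\le\kappa$.

Below, the constants in $O(\cdot)$ depend only on $a,b,\gamma$ and, in Model R, on $\delta$. Lemma 5(i), (17) and (18) yield

$$\langle Y_k\rangle\le1+(\gamma-1)q+O(\sqrt\kappa)=\frac{2\gamma}{1+\gamma}+O(\sqrt\kappa).$$

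The function $\phi(t)=\sqrt{1+(\gamma^2-1)t}$ is increasing and Lipschitz on $[0,1]$, with $\phi(q)=\sqrt\gamma$. Hence (18) gives $\langle\phi(t_k)\rangle\ge\sqrt\gamma-O(\sqrt\kappa)$. By the Cauchy–Schwarz inequality,

$$\left\langle\frac{\phi(t_k)^2}{Y_k}\right\rangle\ge\frac{\langle\phi(t_k)\rangle^2}{\langle Y_k\rangle}\ge\frac{1+\gamma}2-O(\sqrt\kappa).$$

Using Lemma 5(i) again, we conclude that

$$\frac{\lambda T}{\lambda_0N\Lambda}\ge\frac{1+\gamma}2-O(\sqrt\kappa)-\frac{c_0}\Lambda.\tag{19}$$

*Choice of constants.* In Model R, take $\gamma$ close to $\gamma_*$, then $\delta$ small, and then $\kappa$ small. In Model S, we have $\gamma=\gamma_*$ and $1/\Lambda\le\kappa$, so it suffices to take $\kappa$ small. Uniformly over instances, the right sides of (15) and (19) then come arbitrarily close to $2\gamma_*/(1+\gamma_*)$ and $(1+\gamma_*)/2$, respectively. The second number is $\alpha$ times the first.

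We can therefore fix a rational threshold above $\alpha-\varepsilon$ times the bound in (15) and below the bound in (19). Run the supposed algorithm for its polynomial time bound. Accept if its output respects the spare storage limit and $\lambda T/(\lambda_0N\Lambda)$ is below the threshold. This distinguishes the two cases of Lemma 4, so P = NP. ∎

## VI. Numerical Results

Table II evaluates (5) at $k_3=20$, the value used in the simulations of [1]. The entries come directly from the formula.

**Table II. The ratio $\alpha$ in Model R for $k_3=20$**

| $k_2$ | 1 | 2 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| $\gamma_*^2$ | 1 | 5.5 | 4 | 1.9 | 1 |
| $\alpha$ | 1 | 1.193 | 1.125 | 1.026 | 1 |

**Impact of the speed of the links among BSs.** In Model R, $\alpha>1$ exactly when the three routes have different speeds. For fixed $k_3$, it is largest at $k_2=2k_3/(k_3+1)$, where $\gamma_*^2=\psi(k_3)$. This maximum is asymptotic to $\sqrt{k_3}/8$ as $k_3\to\infty$.

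**Impact of the service model.** In Model S, $\alpha=(1+k_3)^2/(4k_3)$ throughout $1<k_2<k_3$. At $k_2=4$ and $k_3=20$, making service time proportional to size raises the optimal ratio from $1.125$ to $5.5125$.

## VII. Conclusion

In this paper, we determined how well the FIFO delay of a multi-cell cooperative caching network can be approximated with spare storage. For fixed $1<k_2<k_3$, and assuming P ≠ NP, the findings are as follows.

- With exact capacities, no finite ratio is achievable in polynomial time.
- With five spare contents per BS, every ratio above $\alpha$ is achievable.
- With as many as $F^{1-\varepsilon}$ spare contents per BS, no constant ratio below $\alpha$ is achievable.

These are worst-case statements. The hard instances use unequal caches, some of capacity zero, and nearly saturated cells. The optimal ratio under a fixed load bound below one remains open.

## References

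[1] Y. Sun, Z. Chen and H. Liu, "Delay analysis and optimization in cache-enabled multi-cell cooperative networks," arXiv preprint, May 2016.

[2] M. R. Korupolu, C. G. Plaxton and R. Rajaraman, "Placement algorithms for hierarchical cooperative caching," *J. Algorithms*, vol. 38, 2001.

[3] I. D. Baev and R. Rajaraman, "Approximation algorithms for data placement in arbitrary networks," in *Proc. SODA*, 2001.

[4] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[5] M. Mahdian, A. Moharrer, S. Ioannidis and E. Yeh, "Kelly cache networks," arXiv:1901.04092, 2019.

[6] V. Blanco and M. Martínez-Antón, "Exact mixed-integer conic liftings for queueing-based content delivery network design," arXiv:2605.30491, 2026.

[7] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, 1996.

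[8] D. Depetrini and M. Locatelli, "Approximation algorithms for linear fractional-multiplicative problems," Optimization Online, 2007.

[9] J. M. Zamora and I. E. Grossmann, "A branch and contract algorithm for problems with concave univariate, bilinear and linear fractional terms," *J. Global Optim.*, vol. 14, 1999.

[10] M. Tawarmalani and N. V. Sahinidis, "Semidefinite relaxations of fractional programs via novel convexification techniques," *J. Global Optim.*, vol. 20, 2001.

[11] J. K. Lenstra, D. B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[12] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Program.*, vol. 69, 1995.

[13] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

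[14] L. Kleinrock, *Queueing Systems, Volume I: Theory*. Wiley, 1975.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[17] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, 1998.
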